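# ONE INVARIANT GOVERNS DEEP LINEAR ATTENTION: A COMPLETENESS THEOREM FOR ALL STABLE TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel rank is known to determine the cost of one layer of linear attention on associative recall and indexing. We ask whether some rank determines the cost of arbitrarily many layers on arbitrary tasks. We prove that one does, up to a polynomial, whenever the answer must survive a small fraction of corrupted tokens. This includes every Lipschitz task at a fixed error. The invariant, the *local kernel rank*, is a dimension of feature spaces and mentions neither depth nor precision. The lower bound allows arbitrary feedforward maps and positional encodings. On permutation-invariant tasks it also covers causal linear attention and every stack of invertible recurrences. There are two main consequences. Depth does not substitute for approximate kernel rank on bounded linear tasks with many queries. And forgetting is necessary even when order is irrelevant: modular regression with outliers takes $O(\log n)$ bits of state with resets, but $\Omega(\sqrt n)$ bits at any depth without them.

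## 1 INTRODUCTION

Anonymous (2027) showed that five invariants determine the cost of the standard attention architectures on four canonical tasks. That paper conjectures an extension to every task at a fixed positive error (its Conjecture D.16), and identifies the obstacle: its sufficiency proof proceeds task by task. It also leaves open whether depth can replace kernel rank (its Remark D.13).

For deep linear attention, the natural candidate for a complete invariant is the information that must cross a cut of the sequence. This quantity underlies the lower bounds of Arora et al. (2024), Sanford et al. (2024), Ye et al. (2026) and Zubić et al. (2026). We show that it can be exponentially smaller than the cost, and we identify an invariant that is complete.

The difficulty is that an exact sum can do much more than estimate a mean. It can hash the input, read a chosen token or test a parity, and later layers can adapt to the result. Our theorem says that on a stable task all of this is worth at most a polynomial factor over estimating means.

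### 1.1 Our Results

A *pooling model* is a stack of bidirectional linear attention layers with arbitrary token-wise maps. A *scan model* may also use causal and recurrent layers, and an *erasure* is a position at which one of its state updates is not invertible. The cost is the total number of state bits over all layers. A model realizes a task *at corruption* $\delta$ if it stays correct when a $\delta$ fraction of the tokens is changed. Section 2 makes these notions precise, and Section 3 defines the local kernel rank $\mathrm{LRank}_\delta$.

**Theorem 1.1 (Completeness theorem).** *There is an absolute constant $c>0$ such that the following holds for every task $T$ on $\Sigma^n$, every $\delta\ge0$ and every $\eta\in(0,1]$.*

*(i) Soundness. If a pooling model of any depth and of cost $C\le c\eta^2n^{1/5}$ realizes $T$ at corruption $\delta+\eta$, then*
$$\mathrm{LRank}_\delta(T)=O(C/\eta).$$

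*(ii) Soundness for scans. Let $T$ be symmetric. If a scan model of any depth, with cost $C$ and $E$ erasures satisfying $C(C+E)\le c\eta^6n$, realizes $T$ at corruption $\delta+\eta$, then*
$$\mathrm{LRank}_\delta(T)=O(C^4\eta^{-12}\log|\Sigma|),$$
*and position-free features witness this bound.*

*(iii) Sufficiency. If $\mathrm{LRank}_{\delta+\eta}(T)\le r$, where $r\ge1$, then a pooling model realizes $T$ at corruption $\delta$ at cost*
$$O\big(r^5\eta^{-4}\log|\Sigma|\cdot\log(2nr/\eta)\big).$$
*If position-free features witness the rank bound, the model needs no positional encoding.*

Thus the local kernel rank determines the cost up to a polynomial (Corollary 4.1). On symmetric tasks, causal masks and positional encodings save at most a polynomial (Corollary 4.2). On bounded linear tasks one layer is optimal up to a logarithm, within the range of part (i) (Corollary B.1). Finally, a regression task obeys a tradeoff between state and erasures that no two-party argument detects (Corollary B.2).

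### 1.2 Our Techniques

Fixing the final state of every layer defines a set of inputs with a common output, which we call a leaf. Under any distribution some leaf has probability at least $2^{-C}$. We show that every input that agrees with the distribution on a few means can be edited slightly so as to land exactly in that leaf.

For pooling models, we express the effect of a typical letter change through a few group elements. Reserved blocks of positions then cancel the remaining error (Lemma A.2).

For scan models there is no group to work in. Instead, an invertible update cannot lower the entropy of the state, so most updates reveal little about the current letter. After the revealing steps are filtered out, the law of the state depends on the letter distribution through bounded features. Concentration of measure turns agreement in law into exact agreement of states (Lemma A.3).

For sufficiency, we replace an arbitrary real feature space by bounded features (Lemma A.4) and run multiplicative weights, one update per layer.

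### 1.3 Other Related Work

The rank bounds of Anonymous (2027) concern one layer or realizations that reduce to one layer. Opazo (2026) proves feature-rank bounds for a layer of nonnegative kernel attention.

The closest idea to our invariant is the statistical dimension of Feldman (2017), which characterizes the statistical query model of Kearns (1998). The multiplicative-weights step of part (iii) follows that work. Statistical queries are known to capture algorithms that see each sample through a private or short message (Kasiviswanathan et al., 2011; Steinhardt et al., 2016). Our models compute exact, position-dependent functions of the whole input, and parts (i) and (ii) supply the reduction for them.

Li et al. (2014) and Kallaugher and Price (2020) convert streaming algorithms into linear sketches, using streams with deletions. Nelson et al. (2014) relate deterministic linear sketches to Gelfand widths. Our inputs have one letter per position and no deletions, and a deep causal model is not a linear sketch.

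## 2 PRELIMINARIES

The alphabet $\Sigma$ is finite, with $|\Sigma|\ge2$. The distance $\mathrm{dist}(x,y)$ between two inputs is the fraction of positions at which they differ. Entropies are in nats.

### 2.1 Pooling and Scan Layers

A *scan layer* has a finite state set $Q$ and a fixed initial state $q_0$. On a sequence $h_1,\dots,h_n$ it computes
$$q_j=U_j(q_{j-1},h_j),\qquad h'_j=g_j(h_j,q_j,q_n),$$
where the maps $U_j$ and $g_j$ are arbitrary. It is a *pooling layer* if $Q$ is an abelian group, $U_j(q,h)=q+c_j(h)$, and $g_j$ does not read the argument $q_j$.

A model is a stack of layers, the first of which reads the input. Its output is an arbitrary function of the final states of all its layers. A readout that also sees one input token is covered by pooling that token, at $\lceil\log_2|\Sigma|\rceil$ further bits. Position $j$ is an *erasure* if, in some layer and for some $h$, the map $U_j(\cdot,h)$ is not a bijection.

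Linear attention (Katharopoulos et al., 2020) accumulates $\sum_j\phi(k_j)v_j^\top$ and possibly a normalizer. We take the summands to be fixed-point numbers and the accumulation to be exact. Reducing modulo a large enough integer makes the bidirectional form a pooling layer, and the causal form a scan layer without erasures. This covers any feature map, head count and positional encoding. Conversely, pooling integer vectors is attention with constant scores followed by a token-wise map.

### 2.2 Realization and Cost

**Definition 2.1.** The *cost* of a model is $C=\sum_\ell\lceil\log_2|Q_\ell|\rceil$, summed over its layers. We assume $C\ge1$.

For linear attention of depth $L$, feature and value dimension $d$ and precision $p$, the cost is $O(Ld^2(p+\log n))$. This is the cost $Ld^2$ of Anonymous (2027), counted in bits.

### 2.3 Tasks

**Definition 2.2.** A *task* assigns to each $x\in\Sigma^n$ a set $T(x)$ of acceptable outputs. It is *symmetric* if $T(x)$ is unchanged by permuting positions. A model $\mathcal M$ *realizes $T$ at corruption $\delta$* if $\mathcal M(y)\in T(x)$ whenever $\mathrm{dist}(x,y)\le\delta$.

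Promise problems are included, by accepting every output outside the promise. So is the approximation of any $f$ with $\|f(x)-f(y)\|_\infty\le\mathrm{dist}(x,y)$. A model that computes such an $f$ to error $\epsilon$ automatically has error $\epsilon+\delta$ at corruption $\delta$, so no robustness assumption on the model is needed.

## 3 THE LOCAL KERNEL RANK

A *mixed input* is a tuple $\mu=(\mu_1,\dots,\mu_n)$ of distributions on $\Sigma$. We also write $\mu$ for their product, and regard an input as a tuple of point masses. The distance between mixed inputs is the total variation distance averaged over positions.

A *feature* is a function $\varphi:[n]\times\Sigma\to\mathbb R$. It is *position-free* if it ignores its first argument. Its mean is
$$\varphi(\mu)=\frac1n\sum_{j}\sum_a\mu_j(a)\,\varphi(j,a),$$
and we use the same notation for vector-valued features. For a linear space $V$ of features, the *fiber* of $\mu$ is
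$$\mathrm{Fib}(\mu,V)=\{\nu:\ \varphi(\nu)=\varphi(\mu)\text{ for all }\varphi\in V\}.$$

**Definition 3.1.** The *local kernel rank* $\mathrm{LRank}_\delta(T)$ is the least $r$ with the following property. For every mixed input $\mu$ there are a feature space $V$ of dimension at most $r$ and an output that is acceptable for every input within distance $\delta$ of $\mathrm{Fib}(\mu,V)$. It is infinite if no such $r$ exists.

In words, around each distribution some $r$ means settle the answer. The features may depend on the distribution and may take arbitrary real values. Computing an average of values in $[0,1]$ to error $\delta$ has $\mathrm{LRank}_\delta\le1$. Recovering the letter of a constant sequence has rank at most $\lceil\log_2|\Sigma|\rceil$ for $\delta<1/2$, with the bits of the letter as features.

## 4 THE COMPLETENESS THEOREM

Theorem 1.1 is proved in Section C from the machinery of Section A. Here we read it as a statement about costs. Let $\mathrm{Cost}_\delta(T)$ be the least cost of a pooling model that realizes $T$ at corruption $\delta$. Parts (i) and (iii) give the following at once.

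**Corollary 4.1 (One invariant determines the cost).** *Fix constants $0<\eta\le\delta\le1$. For every task, with $r=\max\{1,\mathrm{LRank}_{\delta+\eta}(T)\}$,*
$$\Omega\big(\min\{\mathrm{LRank}_{\delta-\eta}(T),\,n^{1/5}\}\big)\le\mathrm{Cost}_\delta(T)\le O\big(r^5\log|\Sigma|\log(2nr)\big).$$

The cap $n^{1/5}$ loses only a polynomial, since cost $n\lceil\log_2|\Sigma|\rceil$ suffices to pool the entire input. Chaining parts (ii) and (iii) gives a simulation between architectures.

**Corollary 4.2 (What a position-free model realizes).** *Let a scan model with $C(C+E)\le c\eta^6n$ realize a symmetric task at corruption $\delta+2\eta$. Then bidirectional linear attention without positional encoding realizes it at corruption $\delta$, at cost polynomial in $C$, $1/\eta$ and $\log(n|\Sigma|)$.*

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

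## A THE MACHINERY OF THE PROOF

Throughout, $s\ge1$, $\eta\in(0,1]$, and $c$ is a sufficiently small absolute constant. An input $y$ *matches* $\mu$ within $\tau$ on a list of features if $|\varphi(y)-\varphi(\mu)|\le\tau$ for each of them.

### A.1 Leaves

For a tuple $\alpha$ of states, one per layer, the *leaf* $W_\alpha$ is the set of inputs whose final states are $\alpha$.

**Lemma A.1 (Leaves are automata).** *A model of cost $C$ has at most $2^C$ leaves, and its output is constant on each. Each leaf is the set of inputs on which a recurrence $q_j=\pi_{j,x_j}(q_{j-1})$ with at most $2^C$ states ends in a given state. The maps $\pi_{j,a}$ are bijections unless $j$ is an erasure. For a pooling model they are translations of an abelian group.*

### A.2 Reaching a Leaf

**Lemma A.2 (Reaching a sum).** *Let $G$ be an abelian group of order at most $2^s$, let $c_j:\Sigma\to G$, and let $W=\{x:\sum_jc_j(x_j)=\alpha\}$. Suppose that $\mu(W)\ge2^{-s}$ for a mixed input $\mu$, and that $s\le c\eta^2n^{1/5}$. Put $k=\lceil40s/\eta\rceil$ and $\tau=\eta/(64k^2)$, so that $\tau^2n\ge100k$. Then there are at most $k+1$ features with values in $[-1,1]$ such that every input matching $\mu$ within $\tau$ on them is within distance $\eta$ of $W$.*

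**Lemma A.3 (Reaching a state).** *Let $W$ be the set of inputs on which a recurrence with at most $2^s$ states ends in a given state. Suppose that its updates are bijections outside $E$ positions, where $s(s+E)\le c\eta^6n$, and that $\lambda^n(W)\ge2^{-s}$ for a distribution $\lambda$ on $\Sigma$. Put $B=\lceil100s/\eta^2\rceil$ and $\tau=\eta/(20B)$, so that $\tau^2n\ge1000$. Then there is a map $\Phi$ from $\Sigma$ to a Euclidean space, with $\|\Phi(a)\|\le5$, such that every input $y$ with $\|\Phi(y)-\Phi(\lambda)\|\le\tau$ has a rearrangement within distance $\eta$ of $W$.*

### A.3 Reaching a Fiber

**Lemma A.4 (Bounded features suffice).** *Let $\mu$ be a mixed input and $V$ a feature space of dimension at most $r$, where $r\ge1$. Put $\tau=\eta^2/(128r^2)$. There are at most $r+1$ features with values in $[-1,1]$ such that every input matching $\mu$ within $\tau$ on them is within distance $\eta$ of $\mathrm{Fib}(\mu,V)$. They are position-free if $V$ is and all the $\mu_j$ are equal.*

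## B CONSEQUENCES

The first consequence concerns linear retrieval with all queries answered at once. Let $A\in[-1,1]^{m\times n}$. The input is $v\in\{\pm1\}^n$, and the target is the vector $Av/n$, in the sup norm. After scaling, this includes applying any fixed attention matrix whose weights are $O(1/n)$. Let $\mathrm{rank}_\epsilon(A)$ be the least rank of a matrix $A'$ with $\frac1n\sum_j|A_{ij}-A'_{ij}|\le\epsilon$ for every row $i$.

**Corollary B.1 (Depth does not substitute for kernel rank).** *Let $\epsilon,\eta\in(0,1]$. Every pooling model, of any depth, that computes $Av/n$ to error $\epsilon$ has cost*
$$\Omega\big(\min\{\eta\cdot\mathrm{rank}_{\epsilon+3\eta}(A),\ \eta^2n^{1/5}\}\big).$$
*One layer achieves error $\epsilon+\eta$ at cost $O(1+\mathrm{rank}_\epsilon(A)\log(2n/\eta))$.*

Having many queries matters here. A single query can be broadcast by one layer and answered by the next.

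The second consequence concerns *modular regression*, $\mathrm{Reg}_n$. Let $n$ be an odd prime and $\Sigma=\mathbb F_n^2$. A clean input lists the $n$ pairs $(k,ak+b)$, for $k\in\mathbb F_n$, in any order, and its answer is $(a,b)$. Other inputs accept every output. The task is symmetric.

**Corollary B.2 (Forgetting is necessary).** *Consider $\mathrm{Reg}_n$ at corruption $1/10$.*

*(a) Every scan model realizing it has $C(C+E)=\Omega(n)$. In particular, every stack of causal and bidirectional linear attention layers has cost $\Omega(\sqrt n)$.*

*(b) For every $1\le E\le n$, two layers with at most $E$ erasures realize it at cost $O((n/E+\log n)\log n)$.*

*(c) A single recurrence with $O(\log n)$ bits realizes it, in whatever order it reads the positions.*

For $E\ge\sqrt n$, parts (a) and (b) determine the cost as $n/E$ up to polylogarithmic factors. By part (c), the task needs only $O(\log n)$ bits of one-way communication across every bipartition of the positions.

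## C PROOFS

Besides the inequalities of Hoeffding and Pinsker, we use three classical facts.

- *Bounded differences.* Take at most $2^s$ functions $f$ of $B$ independent variables, each changing by at most $1$ when one variable changes. Then $\mathbb E\max_f(\mathbb Ef-f)\le\sqrt{Bs}$.
- *Johnson–Lindenstrauss.* For $M\ge2$ vectors of norm at most $5$ and $\epsilon\in(0,1)$, some linear map into dimension $O(\epsilon^{-2}\log M)$ preserves all their inner products within $\epsilon$.
- *Auerbach.* Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$.

*Proof of Lemma A.1.* The count and the constancy of the output follow from the definitions. Fix $\alpha$, and run all layers together from left to right, substituting $\alpha$ wherever a final state is read. By induction over the layers, this run ends in $\alpha$ exactly when the true run does. Its state is the tuple of layer states.

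Given the letter and the new tuple at position $j$, the maps $g_j$ determine the input of every layer at $j$. If $j$ is not an erasure, each layer's update can then be inverted. In a pooling model the layer inputs depend only on $j$, the letter and $\alpha$, so the update is a translation of the product group. □

*Proof of Lemma A.2.* We reserve blocks that can cancel typical letter changes, give those changes coordinates, and then edit $y$ relative to a typical member of $W$.

A *random change* is $\gamma=c_j(b)-c_j(a)$, with $j$ uniform and $a,b$ drawn independently from $\mu_j$. Its law is invariant under negation. For a set $I$ of positions, write $c_I(u)=\sum_{j\in I}c_j(u_j)$. A word $u\in\Sigma^I$ *absorbs* $g\in G$ if $c_I(u')=c_I(u)-g$ for some $u'\in\Sigma^I$.

*The reserved blocks.* Fix a set $D$ of $k+1$ positions and draw $u$ from $\mu$ on $D$. Let $F_j(\sigma)$ be the set of letters that occur at $j$ in some word on $D$ with sum $\sigma$. Independence gives
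$$\Pr[c_D(u)=\sigma]\le\prod_{j\in D}\mu_j(F_j(\sigma))\le\exp\Big(-\sum_{j\in D}\big(1-\mu_j(F_j(\sigma))\big)\Big).$$
Take logarithms and average over $\sigma=c_D(u)$, whose entropy is at most $s$. For $j$ uniform in $D$ and a fresh $b\sim\mu_j$, we get $\Pr[b\notin F_j(\sigma)]\le s/(k+1)$. When $b\in F_j(\sigma)$, the restriction of $u$ to $D\setminus\{j\}$ absorbs $c_j(b)-c_j(u_j)$.

Consequently, a uniformly random block of $k$ positions, filled from $\mu$, fails to absorb an independent random change with probability at most $s/k+k/n$. The second term covers the event that $j$ lies in the block.

Put $N=\lfloor\eta n/(4k)\rfloor$, so that $N\ge\eta n/(8k)\ge100k$. By averaging, we can fix $N$ disjoint blocks for which the same bound holds on average. Call $g$ *good* if each of $g$ and $-g$ is absorbed with probability at least $1/2$ by a uniformly chosen reserved block filled from $\mu$. By Markov's inequality,
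$$\Pr[\gamma\text{ is not good}]\le4(s/k+k/n).$$

*Coordinates.* Draw $k+1$ independent random changes. Among the good ones, take a maximal subfamily whose subset sums are distinct. It has at most $s$ members. By maximality, every other good change is a combination of its members with coefficients in $\{-1,0,1\}$.

By symmetry, the last change is good but not such a combination of the other good ones with probability at most $s/(k+1)$. We can therefore fix good elements $g_1,\dots,g_{k'}$, with $k'\le k$, such that $\gamma$ fails to be such a combination of them with probability at most $5s/k+4k/n\le\eta/4$.

For an unreserved position $j$, write
$$c_j(b)-c_j(a)=\sum_{i=1}^{k'}w_i(j,a,b)\,g_i,\qquad w_i\in\{-1,0,1\},$$
whenever this is possible, and set $w_0(j,a,b)=0$. Choose the coefficients antisymmetric in $a$ and $b$. When it is impossible, set $w_0=1$ and all other $w_i=0$. At reserved positions set every $w_i$ to $0$, including $w_0$.

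*A typical member of the leaf.* For $z\sim\mu$, define features $\varphi_i(j,b)=w_i(j,z_j,b)$. Each $\varphi_i(\mu)$ is an average of $n$ independent terms in $[-1,1]$. Its expectation is $0$ for $i\ge1$, by antisymmetry, and at most $\eta/4$ for $i=0$. By Hoeffding's inequality, the following hold except with probability $2(k+1)e^{-\tau^2n/2}+2ke^{-N/8}<2^{-s}$:

1. $|\varphi_i(\mu)|\le\tau$ for $i\ge1$, and $\varphi_0(\mu)\le\eta/4+\tau$.
2. Each of the elements $\pm g_i$ is absorbed by at least $N/4$ reserved blocks of $z$.

Since $\mu(W)\ge2^{-s}$, some $z\in W$ has both properties. Fix it, together with its features.

*Editing $y$.* Let $y$ match $\mu$ within $\tau$. Replace $y_j$ by $z_j$ at the reserved positions and wherever $\varphi_0(j,y_j)=1$. The resulting input has sum
$$\alpha+\sum_{i\ge1}t_ig_i,\qquad t_i=n\varphi_i(y)\in\mathbb Z.$$
Here $|t_i|\le2\tau n$, so $\sum_i|t_i|\le\eta n/(32k)\le N/4$.

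By property 2 we can greedily assign distinct reserved blocks, $|t_i|$ of them absorbing $\mathrm{sign}(t_i)g_i$ for each $i$. Rewriting those blocks restores the sum $\alpha$. The edits lie within the reserved positions and the positions counted by $\varphi_0(y)$. Their fraction is at most $\eta/4+(\eta/4+2\tau)\le\eta$. □

*Proof of Lemma A.3.* We draw a random member $z$ of $W$. We then edit a random rearrangement of $y$ so that its state agrees with that of $z$ at the end of every block.

*The guiding input.* Cut the positions into consecutive blocks of length $B$, leaving fewer than $B$ over. Call a block *clean* if all its updates are bijections. At most $(E+1)B\le n/2$ positions lie outside clean blocks.

Draw $z$ from $\lambda^n$ conditioned on $W$. Let $X_t$ and $Y_t$ be its states at the start and end of block $t$. For a block $t$ and a start state $q$, let $p_i$ be the law of the state after $i$ independent letters from $\lambda$. We suppress its dependence on $t$ and $q$.

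The relative entropy of $z$ with respect to $\lambda^n$ is at most $s$. By the chain rule and data processing, the expected relative entropies of $\mathrm{law}(Y_t\mid X_t)$ with respect to $p_B$, taken at $q=X_t$, sum to at most $s$. Pinsker's inequality gives
$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Y_t\mid X_t),\,p_B\big)\le\sqrt{sB/n}.\tag{1}$$
Here and below, $t$ is a uniformly random clean block and $q=X_t$.

*Few steps reveal their letter.* Fix $t$, $q$ and a step $i$, and write $\pi_a$ for the update at that step. Call a state-letter pair $(u,a)$ *light* if $p_{i-1}(u)\le e\cdot p_i(\pi_au)$, and *heavy* otherwise. Put
$$\psi_i(a)=\Pr_{u\sim p_{i-1}}[(u,a)\text{ is heavy}].$$
For independent $u\sim p_{i-1}$ and $a\sim\lambda$, let $Z=\ln\big(p_{i-1}(u)/p_i(\pi_au)\big)$. Then $\mathbb EZ=H(p_i)-H(p_{i-1})$. Since each $\pi_a$ is injective, $\mathbb Ee^{-Z}\le1$.

The function $Z+e^{-Z}-1$ is nonnegative, and it exceeds $1/e$ when $Z>1$. Thus $\psi_i(\lambda)\le e\,(H(p_i)-H(p_{i-1}))$, and
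$$\sum_{i=1}^B\psi_i(\lambda)\le e\,s\ln2\le2s.\tag{2}$$

*The filter.* When offered a letter $a$ in state $u$, draw $b\sim\lambda$. Use $a$ if both $(u,a)$ and $(u,b)$ are light, and use $b$ otherwise. If $a\sim\lambda$, the letter used also has law $\lambda$, because $a$ and $b$ are exchangeable on the event that both pairs are light.

Let $p_i^a$ be the law of the next state when $u\sim p_{i-1}$ and $a$ is offered. Averaging over $a\sim\lambda$ gives $p_i$. Moreover,
$$p_i^a\le(e+1)\,p_i\le4p_i.$$
Indeed, using $b$ contributes at most $p_i$. Using $a$ contributes at most $e\,p_i$, since the pair is light and each state has only one preimage under $\pi_a$.

Define $\Phi(a)$ to be the function
$$(t,q,i,u)\longmapsto\big(p_i^a(u)/p_i(u),\ \psi_i(a)\big).$$
Give it the $L^2$ norm in which $(t,q)$ is as above, $i$ is uniform in $[B]$, and $u\sim p_i$. Then $\|\Phi(a)\|\le\sqrt{17}\le5$.

*Agreement in law.* Let $y$ satisfy the hypothesis, and let $\nu$ be its empirical letter distribution. Put
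$$\Delta=\sum_{i=1}^B\Big\|\sum_a\nu(a)p_i^a-p_i\Big\|_1,\qquad\Gamma=\sum_{i=1}^B|\psi_i(\nu)-\psi_i(\lambda)|.$$
By Cauchy–Schwarz, $\mathbb E\Delta\le B\tau$ and $\mathbb E\Gamma\le B\tau$.

Starting from $q$, offer the filter a word $\mathbf a\sim\nu^B$. Each step is a Markov kernel and so contracts $\ell_1$ distances. By induction, the state after step $i$ has law within total variation $\Delta/2$ of $p_i$. Step $i$ therefore rejects its letter with probability at most $\psi_i(\nu)+\psi_i(\lambda)+\Delta/2$. By (2), the expected number of rejected letters is at most $4s+\Gamma+B\Delta/2$.

*Exact agreement.* Let $d(\mathbf a,u)$ be the least number of edits that make the word $\mathbf a$ lead from $q$ to $u$. Set it to $B$ if $u$ is unreachable. Let $D(u)=\mathbb E_{\mathbf a\sim\nu^B}\,d(\mathbf a,u)$, which lies in $[0,B]$.

Let $U$ be the end state of the filtered run. Then $d(\mathbf a,U)$ is at most the number of rejected letters. Each function $d(\cdot,u)$ changes by at most $1$ when one letter changes, so bounded differences gives
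$$\mathbb E\,D(U)\le4s+\Gamma+B\Delta/2+\sqrt{Bs}.$$
Replacing the law of $U$ by $p_B$ adds at most $B\Delta/2$. Now replace $p_B$ by the law of $Y_t$ given $X_t$, using (1), and average over $t$ and $q$:
$$\frac{\mathbb E\,D(Y_t)}B\le\frac{4s}B+\sqrt{\frac sB}+(B+1)\tau+\sqrt{\frac{sB}n}\le\frac\eta4+\sqrt{\frac{sB}n}.\tag{3}$$

Finally, rearrange $y$ uniformly at random, independently of $z$. Each block is a sample without replacement, so its law is within total variation $B^2/n$ of $\nu^B$. Edit each clean block minimally so that it leads from $X_t$ to $Y_t$, which is possible because $z$ does so. Copy $z$ at all other positions.

The result ends in the same state as $z$, and so lies in $W$. By (3), its expected distance from the rearrangement is at most
$$\frac\eta4+\sqrt{\frac{sB}n}+\frac{B^2}n+\frac{(E+1)B}n\le\eta,$$
where the last step uses $s(s+E)\le c\eta^6n$. □

*Proof of Lemma A.4.* We filter out tokens with large feature values and correct the remaining error by reweighting $\mu$.

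Let $P$ be the law of $(j,a)$ with $j$ uniform and $a\sim\mu_j$. Subtract from each feature its $\mu_j$-mean at each position, which leaves the fiber unchanged. Restrict the features to the support of $P$, and take an Auerbach basis $\varphi_1,\dots,\varphi_{r'}$ in the norm of $L^1(P)$.

By Hahn–Banach, its coordinate functionals are represented by functions bounded by $1$. Centering these at each position gives functions $\theta_i$ with
$$|\theta_i|\le2,\qquad\mathbb E_{a\sim\mu_j}\theta_i(j,a)=0,\qquad\mathbb E_P[\theta_i\varphi_k]=\mathbf 1[i=k].$$

Call $(j,a)$ *light* if it lies in the support of $P$ and $\sum_i|\varphi_i(j,a)|\le8r/\eta$. Let $\psi_0$ be the indicator of the other pairs. Markov's inequality gives $\psi_0(\mu)\le\eta/8$.

Filter a letter $a$ at position $j$ as before: draw $b\sim\mu_j$, keep $a$ if both are light, and use $b$ otherwise. This preserves $\mu_j$. For $i\ge1$, let $\psi_i(j,a)$ be the expected value of $\varphi_i$ on the result. Then $\psi_i(\mu)=0$, and
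$$\psi_i(j,a)=\mathbb E_b\big[\mathbf 1[\text{both light}]\,(\varphi_i(j,a)-\varphi_i(j,b))\big],$$
so $|\psi_i|\le16r/\eta$. Our features are $\psi_0$ and the $\eta\psi_i/(16r)$. They are position-free under the stated condition.

Suppose that $x$ matches $\mu$ within $\tau$. Then $\psi_0(x)\le\eta/4$ and $|\psi_i(x)|\le\eta/(8r)$. Filtering $x$ gives a mixed input $\nu'$ within $3\eta/8$ of $x$, with $\varphi_i(\nu')=\psi_i(x)$. Put $t_i=(2/\eta-1)\psi_i(x)$, so that $|t_i|\le1/(4r)$, and define
$$\nu_j(a)=\Big(1-\frac\eta2\Big)\nu'_j(a)+\frac\eta2\,\mu_j(a)\Big(1-\sum_it_i\theta_i(j,a)\Big).$$
Each $\nu_j$ is a distribution supported within the support of $\mu_j$, and $\varphi_i(\nu)=0$ for all $i$. Hence $\nu\in\mathrm{Fib}(\mu,V)$, and $\mathrm{dist}(x,\nu)\le7\eta/8$. □

*Proof of Theorem 1.1.* We decrease $c$ so that Lemmas A.2 and A.3 apply with $\eta/2$ in place of $\eta$.

*(i).* Fix $\mu$. By Lemma A.1, some leaf $W$ has $\mu(W)\ge2^{-C}$. Let $o$ be its output. Apply Lemma A.2 with $s=C$ and $\eta/2$, and let $V$ be the span of its $O(C/\eta)$ features.

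Let $x$ be within $\delta$ of some $\nu\in\mathrm{Fib}(\mu,V)$, and draw $y\sim\nu$. By Hoeffding's inequality and $\tau^2n\ge100k$, with positive probability $y$ matches $\mu$ within $\tau$ and $\mathrm{dist}(x,y)\le\delta+\eta/2$. Then $x$ is within $\delta+\eta$ of $W$. The model is correct at that corruption, so $o\in T(x)$.

*(ii).* Fix $\mu$ and put $\lambda=\frac1n\sum_j\mu_j$. Choose a leaf $W$ with $\lambda^n(W)\ge2^{-C}$, and let $o$ be its output. Apply Lemma A.3 with $s=C$ and $\eta/2$.

Choose a linear map $J$ that preserves the inner products of the vectors $\Phi(a)$ within $\tau^2/16$. Let $V$ be spanned by the coordinates of $J\Phi$. These are position-free, and their number is
$$O(\tau^{-4}\log|\Sigma|)=O(C^4\eta^{-12}\log|\Sigma|).$$

Let $x$ be within $\delta$ of $\nu\in\mathrm{Fib}(\mu,V)$. The vector $\Phi(\nu)-\Phi(\lambda)$ lies in the kernel of $J$. It is a combination of the $\Phi(a)$ whose coefficients have absolute sum at most $2$, so its squared norm is at most $\tau^2/4$.

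For $y\sim\nu$ we have $\mathbb E\|\Phi(y)-\Phi(\nu)\|^2\le25/n$. Since $\tau^2n\ge1000$, the inequalities of Markov and Hoeffding give a $y$ with $\|\Phi(y)-\Phi(\lambda)\|\le\tau$ and $\mathrm{dist}(x,y)\le\delta+\eta/2$.

Some rearrangement of $y$ is within $\eta/2$ of $W$, so the same rearrangement of $x$ is within $\delta+\eta$ of $W$. By the symmetry of $T$, we have $o\in T(x)$.

*(iii).* On input $y$, the model maintains a mixed input $\mu$, initially uniform and always determined by the earlier pooled sums. Let $V$ and $o$ be supplied by Definition 3.1 at $\mu$, and take the features and tolerance $\tau$ of Lemma A.4. One layer pools these features, rounded to multiples of $\tau/4$, at cost $O(r\log(2nr/\eta))$.

Suppose first that every resulting mean is within $3\tau/4$ of the corresponding $\varphi(\mu)$. The model then commits to the output $o$. This is correct: $y$ matches $\mu$ within $\tau$, so every $x$ within $\delta$ of $y$ is within $\delta+\eta$ of $\mathrm{Fib}(\mu,V)$.

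Otherwise the sums identify a feature $\varphi$, possibly after negation, with $\varphi(y)-\varphi(\mu)\ge\tau/2$. The model updates
$$\mu_j(a)\ \propto\ \mu_j(a)\exp\big(\tau\varphi(j,a)/2\big).$$
The potential $-\frac1n\sum_j\ln\mu_j(y_j)$ starts at $\ln|\Sigma|$ and is nonnegative. By Hoeffding's lemma, an update lowers it by at least
$$\frac\tau2\big(\varphi(y)-\varphi(\mu)\big)-\frac{\tau^2}8\ge\frac{\tau^2}8.$$
So the model commits within $1+8\tau^{-2}\ln|\Sigma|$ layers, which gives the stated cost. If the spaces $V$ are position-free, the $\mu_j$ stay equal and every pooled feature is position-free. □

*Proof of Corollary B.1.* For the lower bound, suppose $C\le c\eta^2n^{1/5}$. Apply Lemma A.2 to a most likely leaf $W$ under the uniform $\mu$. Each of its features satisfies $\varphi(y)-\varphi(\mu)=\langle f,y\rangle/n$ for a vector $f\in\mathbb R^n$. These vectors span a space $F$ of dimension $O(C/\eta)$.

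Fix a row $A_i$, and let $\beta=\min_{f\in F}\|A_i-f\|_1/n$. By linear programming duality, some $z\in[-1,1]^n$ orthogonal to $F$ has $\langle A_i,z\rangle/n=\beta$. Independent rounding of $z$ and of $-z$ gives sign vectors that match $\mu$ within $\tau$, and whose $i$-th targets are within $\eta$ of $\beta$ and of $-\beta$.

Each is within distance $\eta$ of $W$, and moving it into $W$ changes its target by at most $2\eta$. The output is constant on $W$, so $\beta\le\epsilon+3\eta$. This holds for every row, and hence $\mathrm{rank}_{\epsilon+3\eta}(A)\le\dim F$.

For the upper bound, let $A'$ attain $r=\mathrm{rank}_\epsilon(A)\le n$. The case $r=0$ is trivial. The entries of $A'$ are at most $2n$ in magnitude. Choose $r$ rows spanning the largest volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Round their entries to multiples of $\eta/r$ and pool their inner products with $v$. The readout then recovers $A'v/n$ within $\eta$. □

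*Proof of Corollary B.2.* *(a).* Put $\eta=1/10$ and suppose $C(C+E)\le c\eta^6n$. Apply Lemma A.3 to a most likely leaf $W$, with $\lambda$ uniform on $\mathbb F_n^2$.

For uniform $(a,b)$, the values $ak+b$ are uniform and pairwise independent as $k$ varies. The clean input $y_{a,b}$ therefore satisfies
$$\mathbb E\,\|\Phi(y_{a,b})-\Phi(\lambda)\|^2\le25/n\le\tau^2/40.$$
So at least two distinct lines meet the hypothesis of the lemma. Each has a rearrangement within $1/10$ of $W$. The single output on $W$ must then equal both lines, a contradiction.

*(b).* Pair positions $2i-1$ and $2i$. At most $n/10$ of the $(n-1)/2$ pairs contain a corrupted token, which is fewer than half. Every other pair determines $(a,b)$.

Divide the input into chunks of length $2\lceil n/(2E)\rceil$. The first layer adds each token into its own slot of a buffer, and clears the buffer at the start of each chunk. Only the clearing steps are erasures. Each even position computes the line through its pair, or a default value if there is no unique one. The second layer pools the bits of these lines, and the readout takes the majority in each bit.

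*(c).* Pair consecutive tokens in the order of reading. Feed the resulting lines to the algorithm of Boyer and Moore (1991), which finds a strict majority element in one pass using one candidate and one counter. □

## D SCOPE, ATTRIBUTION AND DISCUSSION

*Remark D.1 (What the theorem leaves open).* Theorem 1.1 does not settle Conjecture D.16 of Anonymous (2027) as stated. It concerns linear attention and invertible recurrences, and its factors are polynomial rather than polylogarithmic. Our model also differs from theirs in counting bits and allowing arbitrary token-wise maps. Arbitrary maps strengthen the lower bounds, but part (iii) does not bound the size of the networks that implement them. We do not know whether part (ii) holds for tasks that are not symmetric.

*Remark D.2 (Worst-case realization).* Models are deterministic and must be correct on every admissible input, as in Anonymous (2027). This is essential: a randomized model could solve $\mathrm{Reg}_n$ with high probability by reading a few random positions.

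*Remark D.3 (What the literature supplies).* Reserving blocks to repair a final error is the absorbing method of Rödl et al. (2006). The symmetry argument for coordinates is in the style of Clarkson (1995). Entropy growth in reversible automata is used by Nayak (1999). Lines and affine subspaces over finite fields are known hard instances for statistical queries (Feldman, 2017; Feldman and Ghazi, 2017). Feldman et al. (2010) separate streaming from one round of mergeable aggregation on symmetric promise problems. Our contribution is Lemmas A.2 and A.3, which apply to every sufficiently likely leaf of every model, and the characterization they yield.
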